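# Benign Overfitting in Deep Linear Classification: Optimal Rates Between the Kernel and Rich Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a max-margin classifier fit a constant fraction of wrong labels and still learn a sparse halfspace at the minimax rate? The $\ell_2$ and $\ell_1$ max-margin classifiers cannot. We show that the implicit bias of diagonal linear networks *between* their kernel and rich regimes can. With $N$ samples in dimension $d$, $s$ relevant features and depth at least three, the corresponding max-margin classifier has error $O(\sqrt{s\log d/N}+\sqrt{N/d})$. For $2\le s\le d^{0.9}$ this is optimal, up to a constant, among all interpolating linear classifiers. It requires neither knowledge of $s$ nor Gaussian features. Gradient flow itself, with the initialization scale matched to the training accuracy, attains the same rate up to a factor $O(\sqrt{\log N})$. That factor is constant when the non-zero coefficients have comparable sizes.

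## 1 Introduction

Overparameterized models often predict well after fitting noisy labels exactly. For linear models this *benign overfitting* is best understood in Euclidean geometry, where it relies on a favorable covariance spectrum or on well-separated classes (Bartlett et al., 2020; Chatterji and Long, 2021; Hashimoto et al., 2025). Much less is known when the only structure is sparsity, as in noisy one-bit compressed sensing. There, explicitly regularized estimators recover an $s$-sparse direction with error $\sqrt{s\log d/N}$ (Zhang et al., 2014), but they do not fit the labels.

Work on interpolating classifiers has concentrated on the choice of **norm**. For the $\ell_1$ margin, Chinot et al. (2022) proved bounds that vanish when the fraction of wrong labels does. Stojanovic et al. (2024) showed that under constant noise its error is of order $1/\sqrt{\log(d/N)}$, far from the minimax rate. Donhauser et al. (2022) obtained polynomial rates, in some ranges close to optimal, for $\ell_p$ margins with $p$ slightly above one. Their theorems are stated for Gaussian features and a single non-zero coefficient, and lose polylogarithmic factors.

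In regression, Muthukumar et al. (2020) built optimal interpolators in two stages, starting from an explicitly regularized estimate. Zhou and Ge (2023) reached the optimal regression rate up to polylogarithmic factors by gradient descent on a model designed for the purpose, a linear model plus a quadratic one.

This leaves several questions open. Does any max-margin rule attain the minimax rate for $s$-sparse classification while fitting the noise? Does gradient flow on a standard model find such a classifier? Is the Gaussian assumption, which Stojanovic et al. identify as a major limitation, needed?

We answer them by varying the **ratio of initialization scale to training accuracy**. Moroshko et al. (2020) studied depth-$D$ diagonal linear networks initialized at scale $\alpha$ and trained to loss $\epsilon$. They found that the transition from the kernel regime to the rich regime is governed by $\mu=\alpha^D/\log(1/\epsilon)$. Their analysis fixes the dataset and does not concern test error or label noise. We show that on noisy data a suitable intermediate $\mu$ is optimal, although both ends of the transition fail.

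| Regime | $\mu$ | Error |
|---|---|---|
| Kernel | $\infty$ | $\Theta(1)$ |
| **Intermediate** | $\asymp\sqrt{N\log d}/d$ | $O\big(\sqrt{s\log d/N}+\sqrt{N/d}\big)$ |
| Rich | $0$ | $\Omega\big(1/\sqrt{\log(d/N)}\big)$ |

- We prove the middle row for the max-margin classifier of the intermediate regime, as soon as $d\gtrsim N\gtrsim s\log d$ (Theorem 4). The features may be non-Gaussian, and the relevant ones may be dependent.
- We prove a corresponding bound for gradient flow at finite $\alpha$ and $\epsilon$, without assuming that the support vectors are stable (Theorem 5).
- We give a matching lower bound for all interpolating linear classifiers, and prove the other two rows (Theorem 6).

**Notation.** Scalar functions act on vectors element-wise. We write $z_n=y_nx_n$ and $Z=[z_1,\dots,z_N]\in\mathbb R^{d\times N}$. The submatrix with rows in $J$ is $Z_J$, and $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C,c_0,C_0,\dots$ depend only on the parameter $\kappa$ below, and unnumbered ones may change between lines.

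## 2 Kernel and rich limits under label noise

We observe $N$ independent copies of $(x,y)\in\mathbb R^d\times\{\pm1\}$ and put $z=yx$. A set $S$ of $s\ge1$ features is relevant, and $F=[d]\setminus S$.

**Condition 1.** For some $\kappa\in(0,1]$:

1. The features $x_j$, $j\in F$, are i.i.d., symmetric, of unit variance, and independent of $(x_S,y)$. Each of them, and $\langle x_S,v\rangle$ for each unit vector $v$, has sub-Gaussian norm at most $1/\kappa$.
2. Among vectors supported on $S$, the risk $\mathbb E(1-\langle z,v\rangle)_+^2$ has a minimizer $\beta$ with $\kappa\le\|\beta\|\le1/\kappa$. With $\pi=(1-\langle z,\beta\rangle)_+$, we have $\mathbb E[\pi|\langle z,v\rangle|]\ge\kappa$ for every unit $v$ supported on $S$.

The target is $w^*=\beta/\|\beta\|$, and the error of a classifier $w\ne0$ is
$$\operatorname{err}(w)=\big\|\,w/\|w\|-w^*\big\| .$$

The main example is the *Gaussian model*. Here $x\sim\mathcal N(0,I_d)$, the vector $w^*$ is an $s$-sparse unit vector, and the law of $y$ given $x$ depends only on $\langle x,w^*\rangle$. The signed margin $\zeta=y\langle x,w^*\rangle$ satisfies $\mathbb E\zeta>0$ and $\mathbb P(\zeta<0)>0$. This covers logistic noise, probit noise and random label flips.

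Appendix B verifies Condition 1 for this model, with $\beta$ a positive multiple of $w^*$ and $\kappa$ depending only on the law of $\zeta$. In this model $\operatorname{err}(w)$ is within constant factors of the probability that $w$ and $w^*$ disagree.

**Kernel regime.** The kernel limit of a diagonal network is the $\ell_2$ max-margin classifier (Moroshko et al., 2020, Theorem 4). It lies in the span of the data, so it is almost orthogonal to $w^*$ when $d\gg N$.

**Rich regime.** At depth two the rich limit maximizes the $\ell_1$ margin, whose error is known.

**Theorem 2** (adapted from Theorem 2 of Stojanovic et al., 2024). *Consider the Gaussian model with fixed logistic, probit or random-flip noise. Suppose $s\lesssim N/\log^4(d/N)$ and $CN\le d\le\exp(cN^{1/5})$. With high probability, the $\ell_1$ max-margin classifier has error of order $1/\sqrt{\log(d/N)}$.*

The rich limit finds the signal, but it fits the noise with too few coordinates. We want a bias that treats large weights like $\ell_1$ and small weights like $\ell_2$. The same intuition motivates the model of Zhou and Ge (2023).

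## 3 Diagonal linear networks and their intermediate regime

A diagonal linear network of depth $D\ge2$ has parameters $u_\pm\in\mathbb R^d$ and implements the predictor $w=u_+^D-u_-^D$. We run gradient flow on $u_\pm$ from $u_\pm(0)=\alpha\mathbf 1$, with the loss
$$\mathcal L=\frac1N\sum_n\exp(-\langle z_n,w\rangle).$$
Define
$$h(\theta)=\begin{cases}2\sinh\theta,& D=2,\\ (1-\theta)^{-\frac D{D-2}}-(1+\theta)^{-\frac D{D-2}}\quad(|\theta|<1),& D\ge3.\end{cases}$$

**Lemma 3** (Lemmas 3, 10 and 12 of Moroshko et al., 2020). *On separable data, $\mathcal L$ decreases to zero. Moreover $w(t)=\alpha^Dh(Z\nu(t))$, where $\nu(0)=0$ and $\dot\nu$ is a fixed positive multiple of $\exp(-Z^\top w)$.*

The associated penalty (Woodworth et al., 2020) and its max-margin classifier are
$$Q^D_\mu(w)=\sum_{j=1}^d\int_0^{w_j/\mu}h^{-1}(t)\,dt,\qquad \hat w_\mu=\arg\min\{Q^D_\mu(w):Z^\top w\ge\mathbf 1\}.$$

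Moroshko et al. show that gradient flow approaches the direction of $\hat w_\mu$ when $\alpha\to\infty$ and $\alpha^D/\log(1/\epsilon)\to\mu$. Their result assumes that the support vectors are stable along the trajectory. We cannot assume this for noisy high-dimensional data, so we analyze $\hat w_\mu$ and the flow separately.

## 4 Theoretical Analysis: Fitting Noise in the Intermediate Regime

Throughout, Condition 1 holds, $d\ge C_0N$ and $N\ge C_0s\log d$, where $C_0$ is sufficiently large. Put
$$\mu_0=C_0\frac{\sqrt{N\log d}}{d}.$$

**The max-margin classifier.** Our first result gives the optimal rate.

**Theorem 4.** *Let $D\ge3$ and $\mu\ge\mu_0$. With probability at least $1-C/N$, the data are separable and*
$$\operatorname{err}(\hat w_\mu)\le C\left(\frac{\mu d}{N}\sqrt s+\sqrt{\frac Nd}\right).$$
*In particular, $\operatorname{err}(\hat w_{\mu_0})\le C\big(\sqrt{s\log d/N}+\sqrt{N/d}\big)$. For $D=2$ the same holds with the first term multiplied by $\log d$.*

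The value $\mu_0$ does not involve $s$. When $d\ge N^2/(s\log d)$, fitting every label costs only a constant factor over explicit regularization.

Appendix D gives the proof. The irrelevant weights mostly stay in the kernel regime, where together they act as slack variables. They turn the hard margin into a squared hinge loss, an effect that Shamir (2022) identified for the $\ell_2$ margin. Large relevant weights are in the rich regime and pay an approximately linear penalty. So $\hat w_\mu$ behaves like a Lasso, and $\mu_0$ corresponds to its usual tuning.

**Gradient flow.** Let $b$ be the smallest of the $|\beta_j|$ that exceed $\sqrt{\log d/N}$. At least one does, since $\|\beta\|\ge\kappa$. Put
$$\lambda=1+\max\Big\{0,\ \log\frac1{b\sqrt s}\Big\}\ \le\ 1+\frac12\log\frac N{s\log d}.$$
Thus $\lambda=O(1)$ if every coefficient is either $\Omega(1/\sqrt s)$ or below the noise level $\sqrt{\log d/N}$.

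**Theorem 5.** *Let $D\ge3$ and $\epsilon<1/N$, and suppose $\mu=\alpha^D/\log(1/\epsilon)\ge\mu_0$. With probability at least $1-C/N$, gradient flow reaches loss $\epsilon$, at which point $w$ classifies every training example correctly and*
$$\operatorname{err}(w)\le C\left(\frac{\mu d}{N}\sqrt{\lambda s}+\sqrt{\frac Nd}+\sqrt{\frac{\log N}{\log(1/\epsilon)}}\right).$$
*In particular, any $\epsilon\le e^{-N}$ with $\alpha^D=\mu_0\log(1/\epsilon)$ gives error at most $C\big(\sqrt{\lambda s\log d/N}+\sqrt{N/d}\big)$. For $D=2$ the same holds with $\lambda$ replaced by $\log^4d$.*

Appendix E gives the proof. The difficulty is that $\nu$ never decreases. An example that stops being a support vector keeps its dual weight, so complementary slackness is unavailable. We instead compare the whole trajectory with an explicit path built from the population solution $\beta$.

**Lower bounds.** The next result shows that both terms in Theorem 4 are needed and that both limits fail.

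**Theorem 6.** *With probability at least $1-C/N$:*

*(a) Every $w\ne0$ with $Z^\top w\ge0$ and at most $k\le d$ non-zero entries satisfies*
$$\operatorname{err}(w)\ge c\sqrt{\frac N{N+k\log(ed/k)}}.$$
*In particular, every interpolating linear classifier has error at least $c\sqrt{N/d}$.*

*(b) Every $w$ in the span of the data satisfies $|\langle w,w^*\rangle|\le C\sqrt{N/d}\,\|w\|$.*

*(c) Suppose $D\ge3$ and the irrelevant features have a density. For every $\alpha>0$, every limit point of $w(t)/\|w(t)\|$ as $t\to\infty$ has error at least $c/\sqrt{\log(d/N)}$.*

*Furthermore:*

*(d) Consider the Gaussian model with $\mathbb P(y=1\mid x)=1/(1+e^{-\langle x,w^*\rangle})$ and $s\ge2$. For every estimator there is an $s$-sparse unit vector $w^*$ on which its error is at least $c\sqrt{s\log(d/s)/N}$ with probability at least $1/2$.*

Appendix F gives the proof. Part (a) adapts regression arguments of Muthukumar et al. (2020) and Chatterji and Long (2022), and (d) is a standard application of Fano's inequality. Together with Theorem 4, they show that for $2\le s\le d^{0.9}$ the minimax error of interpolating linear classifiers in the logistic model is
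$$\Theta\Big(\sqrt{s\log d/N}+\sqrt{N/d}\Big).$$

**Role of depth.** For $D\ge3$ the function $h$ has poles at $\pm1$. A weight can therefore become arbitrarily large while its dual coordinate stays bounded. At depth two the dual coordinate may have to reach order $\log d$, and our bounds lose logarithmic factors. We do not claim that this loss is necessary.

## 5 Discussion

For large $\alpha$, one trajectory shows all three behaviors after it has fitted the data. It first passes near the $\ell_2$ solution, which is almost uninformative when $d\gg N$. It reaches the rate of Theorem 5 at $\log(1/\epsilon)=\alpha^D/\mu_0$. With further training its error returns to at least the inverse-logarithmic level of the rich limit.

Three limitations remain.

- For gradient flow we have not removed the factor $\sqrt\lambda$, which matters when the coefficients span many scales. We also do not know whether the last term of Theorem 5 is needed.
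- The irrelevant features must be independent.
- Optimality refers to the logistic model, and hence to the class of all noise models covered. Particular models, such as random flips, admit faster rates with specialized estimators.

# Appendix

## A Outline

Appendix B fixes notation. Appendix C collects the probabilistic estimates, builds the reference path, and shows that closeness of dual variables implies closeness of predictors. Appendices D and E, which are deterministic, prove Theorems 4 and 5. Appendix F proves the lower bounds.

## B Preliminaries and Notation for Proofs

Let $a=N/d\le1$, and let $\|v\|_N=\|v\|/\sqrt N$ for $v\in\mathbb R^N$. Define
$$\pi_n=(1-\langle z_n,\beta\rangle)_+,\qquad q=\frac{\boldsymbol\pi}{\|\boldsymbol\pi\|_1},\qquad \eta=Zq,\qquad m=\boldsymbol\pi+Z^\top\beta,$$
where $\boldsymbol\pi=(\pi_n)_{n\le N}$. Then $m_n=\max\{1,\langle z_n,\beta\rangle\}$, so
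$$m\ge\mathbf 1,\qquad m_n=1\text{ whenever }q_n>0.\tag{1}$$

**Population identities.** Optimality of $\beta$ gives $\mathbb E[\pi z_S]=0$. By symmetry, $z_F$ has the law of $x_F$ and is independent of $z_S$. Hence $\mathbb E[\pi z]=0$.

Since $\pi=\pi^2+\pi\langle z,\beta\rangle$, we get $\mathbb E\pi=\mathbb E\pi^2$. This is at least $c$ by Condition 1 and Cauchy–Schwarz. The variables $\pi$ and $\langle z,v\rangle$, for unit $v\in\mathbb R^d$, have sub-Gaussian norm at most $C$.

**Properties of $h$.** The function $h$ is odd, $h'\ge2$, and $\theta h''(\theta)\ge0$. Its first three derivatives are bounded on $[-\frac12,\frac12]$, uniformly in $D$. For $D\ge3$ we have $D/(D-2)\le3$, and therefore
$$1-|\theta|\le|h(\theta)|^{-1/3}.\tag{2}$$

**The Gaussian model satisfies Condition 1.** Part 1 is immediate. Write $z=\zeta w^*+z_\perp$, where $z_\perp$ is standard Gaussian on the orthogonal complement of $w^*$ and independent of $\zeta$.

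The function $t\mapsto\mathbb E(1-t\zeta)_+^2$ is convex. It is coercive because $\zeta$ takes both signs, and its derivative at zero is $-2\mathbb E\zeta<0$. So it has a minimizer $t^*>0$. For $\beta=t^*w^*$ we get $\mathbb E[\pi z]=0$, so $\beta$ minimizes the risk.

For a unit vector $v$, write $\langle z,v\rangle=v_1\zeta+v_2g$, with $v_1^2+v_2^2=1$ and $g$ an independent standard Gaussian. By symmetry of $g$,
$$\mathbb E[\pi|\langle z,v\rangle|]\ge\max\big\{|v_1|\,\mathbb E[\pi|\zeta|],\ |v_2|\,\mathbb E\pi\,\mathbb E|g|\big\}.$$
The expectations on the right are positive, since $\pi\ge1$ on $\{\zeta<0\}$.

## C Auxiliary lemmas

### C.1 The good event

**Lemma 7.** *There is $c_1\in(0,1]$ with the following property. Fix $0<T\le c_1\sqrt{N/\log d}$ and put $R_0=\sqrt s+\sqrt a\,T$. With probability at least $1-C/N$:*

*(i) $\|Z_Fv\|\ge\frac12\sqrt d\,\|v\|$ for all $v$, and $\|Z_J\|^2\le C(N+|J|\log(ed/|J|))$ for all non-empty $J$. In particular, $\|Z\|^2\le Cd$ and the data are separable.*

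*(ii) $\|q\|\le C/\sqrt N$ and $T\|\eta\|_\infty\le1/4$.*

*(iii) $\sum_nq_n|\langle z_n,v\rangle|\ge c\|v\|$ for every $v$ with at most $cN/\log d$ non-zero entries.*

*(iv) There is a $C^1$ function $\varphi$ on $[0,T]$, with $\varphi(0)=0$ and $c\le\varphi'\le C$, such that*
$$r(\tau):=aZ_F^\top h(\tau\eta_F)-\varphi(\tau)\boldsymbol\pi\qquad\text{satisfies}\qquad\int_0^T\|r'\|_N\,d\tau\le CR_0 .$$

*The constants do not depend on $T$.*

*Proof.* We use standard inequalities from Vershynin (2018, Chapters 2, 4 and 8).

**(i)** The entries of $Z_F$ are i.i.d., centered and sub-Gaussian, with unit variance. Its smallest singular value is therefore at least $\sqrt{|F|}-C\sqrt N\ge\sqrt d/2$, with probability at least $1-2e^{-N}$. Then $Z$ has full column rank, which gives separability.

The columns of $Z_J$ are independent sub-Gaussian vectors, so $\|Z_J\|\le C(\sqrt N+\sqrt{|J|}+t)$ with probability at least $1-2e^{-t^2}$. Take $t^2=N+3|J|\log(ed/|J|)$ and sum over $J$.

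**(ii)** By Chebyshev's inequality, with probability at least $1-C/N$,
$$cN\le\|\boldsymbol\pi\|_1\le CN,\qquad\sum_n\pi_n^4\le CN.\tag{3}$$
This bounds $\|q\|$. Each $\pi z_j$ is centered and sub-exponential. Bernstein's inequality and a union bound give $\|Z\boldsymbol\pi\|_\infty\le C\sqrt{N\log d}$ with probability at least $1-1/d$. Now choose $c_1$ small.

**(iii)** We use the small-ball method of Koltchinskii and Mendelson (2015). Let $v$ be a unit vector and $X=\langle z,v\rangle$. The variable $\langle z_F,v_F\rangle$ is symmetric and independent of $z_S$, and its second and fourth moments give $\mathbb E|\langle z_F,v_F\rangle|\ge c\|v_F\|$. Hence
$$\mathbb E[\pi|X|]\ge\max\{\kappa\|v_S\|,\ c\|v_F\|\}\ge c.$$
On the other hand, for any $t>0$,
$$\mathbb E[\pi|X|]\le Ct+C\,\mathbb P(\pi\ge t,\ |X|\ge t)^{1/2}.$$
So this probability is at least $c$ for a small constant $t$.

As $v$ ranges over $k$-sparse unit vectors, these events form a class of VC dimension $O(k\log d)$. For $k\le cN/\log d$, all their empirical frequencies are therefore bounded below by a constant, with probability at least $1-2e^{-cN}$. The claim follows from (3).

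**(iv)** Multiply $h''$ by a smooth even cutoff that equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Integrating twice gives a function $\tilde h$ on $\mathbb R$ that agrees with $h$ on $[-\frac14,\frac14]$. By (ii), it suffices to prove the claim with $\tilde h$ in place of $h$. The function $f_\tau(t)=t\,\tilde h'(\tau t)$ satisfies
$$|f_\tau(t)|\le C|t|,\qquad 2\le f_\tau'\le C,\qquad|f_\tau''|\le C\tau .$$

Condition on a value of $Z_S$ satisfying (3). Let $\xi_j\in\mathbb R^N$, $j\in F$, be the rows of $Z_F$, so that $\eta_j=\langle\xi_j,q\rangle$. Define $\varphi(0)=0$ and
$$\varphi'(\tau)=\frac{a|F|}{\|\boldsymbol\pi\|_1}\,\mathbb Ef_\tau'(\eta_j)\in[c,C].$$
Then
$$r'(\tau)=a\sum_{j\in F}\big(\xi_jf_\tau(\eta_j)-q\,\mathbb Ef_\tau'(\eta_j)\big).$$

*Mean.* Expanding $f_\tau$ and $f'_\tau$ around $\eta_j-q_n\xi_{jn}$, which is independent of $\xi_{jn}$, gives
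$$\big|\mathbb E[\xi_{jn}f_\tau(\eta_j)]-q_n\mathbb Ef_\tau'(\eta_j)\big|\le C\tau q_n^2 .$$
By (3), $\|\mathbb Er'\|_N\le C\tau/N$. Its integral is at most $CT^2/N\le C$.

*Fluctuation.* Write $r'-\mathbb Er'=aW_\tau$, where $W_\tau=\sum_jY_j$ and $Y_j$ is the centered version of $\xi_jf_\tau(\eta_j)$. For unit $v$ we have $\mathbb E\langle Y_j,v\rangle^4\le C\|q\|^4\le C/N^2$. So $\operatorname{Cov}(Y_j)\preceq(C/N)I$ and $\mathbb E\|Y_j\|^4\le C$. By independence,
$$\mathbb E\|W_\tau\|^2\le Cd,\qquad\operatorname{Var}\|W_\tau\|^2\le d\,\mathbb E\|Y_j\|^4+2d^2\operatorname{tr}\big(\operatorname{Cov}(Y_j)^2\big)\le Cd^2/N.$$
The average of $\|W_\tau\|^2$ over $[0,T]$ obeys the same two bounds, so it is at most $Cd$ with probability at least $1-C/N$. By Cauchy–Schwarz,
$$\int_0^Ta\|W_\tau\|_N\,d\tau\le CaT\sqrt{d/N}=C\sqrt a\,T.\qquad\blacksquare$$

### C.2 The reference path

We now work on the event of Lemma 7. For $\tau\in[0,T]$, the reference dual variable is $\tau q$. The reference predictor $\bar w(\tau)$ is given by
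$$\bar w_S=\varphi(\tau)\beta_S,\qquad\bar w_F=a\,h(\tau\eta_F).$$
By (iv) and $r(0)=0$,
$$Z^\top\bar w=\varphi\,m+r,\qquad\|r\|_N\le CR_0.\tag{4}$$

For $j\in S$ put $\theta_j^*(\tau)=h^{-1}(\bar w_j(\tau)/a)$. Then $|\theta_j^*|+1\le L$, where $L=2$ for $D\ge3$ and $L=C\log d$ for $D=2$.

### C.3 From dual variables to predictors

**Lemma 8.** *There is $c_0\in(0,1]$ with the following property. Let $\tau\in[0,T]$, $\theta=Z\nu$ and $w=a\,h(\theta)$, and suppose $Z^\top w\ge\ell\mathbf 1$. Define*
$$\Delta=\sqrt N\|\nu-\tau q\|,\qquad G=\langle q,Z^\top w\rangle-\ell\ge0,\qquad g=\varphi(\tau)-\ell .$$
*Let $J=S\cup\{j:|\theta_j|>1/2\}$, and let $\delta$ equal $w-\bar w(\tau)$ on $J$ and zero elsewhere. If $\rho:=\Delta+R_0\le c_0T$, then*
$$|J|\le C\rho^2,\qquad-C\rho\le g\le2G+C\rho,\qquad\|\delta\|+\|w-\varphi(\tau)\beta\|\le C(|g|+\rho).$$

*Proof.* **Size of $J$.** Let $k=|J\setminus S|$. Each of these $k$ coordinates has $|\theta_j-\tau\eta_j|\ge1/4$. By (i),
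$$k\le C(N+k\log d)\Delta^2/N\le C\Delta^2+Cc_0^2k.$$
For small $c_0$ this gives $|J|\le C\rho^2\le Cc_0^2T^2$. Hence (iii) applies to $\delta$, and by (ii),
$$|\langle\eta,\delta\rangle|\le\frac{\sqrt{|J|}}{4T}\|\delta\|\le Cc_0\|\delta\|.$$

**The margins.** Outside $J$ we have $|w_j-\bar w_j|\le Ca|\theta_j-\tau\eta_j|$. So the vector $v=Z^\top(w-\bar w-\delta)+r$ satisfies
$$\|v\|_N\le Ca\|Z\|^2\Delta/N+CR_0\le C\rho.$$
By (ii), $\sum_nq_n|v_n|\le C\rho$. By (1) and (4), whenever $q_n>0$,
$$0\le\langle z_n,w\rangle-\ell=g+\langle z_n,\delta\rangle+v_n.\tag{5}$$
Averaging (5) with weights $q$ gives
$$|G-g|\le Cc_0\|\delta\|+C\rho.\tag{6}$$

Now use (iii), then (5), then (6):
$$c\|\delta\|\le\sum_nq_n|\langle z_n,\delta\rangle|\le G+|g|+C\rho\le2\min\{G,|g|\}+Cc_0\|\delta\|+C\rho.$$
For small $c_0$ we obtain $\|\delta\|\le C(\min\{G,|g|\}+\rho)$. Substituting in (6), and decreasing $c_0$ if needed, gives $|G-g|\le G+C\rho$. This proves the bounds on $g$.

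**The remaining weights.** The vector $w-\varphi\beta-\delta$ vanishes on $S$, equals $\bar w$ on $J\setminus S$, and equals $w$ outside $J$. Its norm is at most
$$Ca\|Z\|\big(\|\tau q\|+\|\nu\|\big)\le C\sqrt a\,T\le C\rho.\qquad\blacksquare$$

### C.4 Choice of scale

Given $\mu\ge\mu_0$, put $\Gamma=a/\mu$ and $T=C_1\Gamma$. We choose $C_1$ from the lower bound on $\varphi'$, so that $\varphi(T)\ge2\Gamma$. For $C_0$ large, $T\le c_1\sqrt{N/\log d}$, so Lemma 7 applies. Moreover,
$$\frac1T=\frac{\mu d}{C_1N},\qquad\operatorname{err}(w)\le\frac{2\|w-\Gamma\beta\|}{\Gamma\|\beta\|}\le\frac CT\|w-\Gamma\beta\|.\tag{7}$$
Since $\operatorname{err}\le2$, we may assume that the sums in parentheses in Theorems 4 and 5 are smaller than any prescribed constant.

## D Proof of Theorem 4

The argument is a dual form of the basic inequality for the Lasso (Bickel et al., 2009). Put $R=L\sqrt s+\sqrt a\,T\ge R_0$. We may assume that $R/T$ is small.

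**Optimality conditions.** The penalty $Q^D_\mu$ is differentiable, strictly convex and coercive, so $\hat w_\mu$ exists and satisfies the KKT conditions. Thus $w=\Gamma\hat w_\mu$ has the form $w=a\,h(\theta)$ with $\theta=Z\nu$, where
$$\nu\ge0,\qquad Z^\top w\ge\Gamma\mathbf 1,\qquad\langle Z^\top w-\Gamma\mathbf 1,\nu\rangle=0.$$
Choose $\tau\le T$ with $\varphi(\tau)=\Gamma$. We use the notation of Lemma 8 with $\ell=\Gamma$, so that $g=0$. By (1),
$$\langle Z^\top w-\Gamma m,\ \nu-\tau q\rangle=-\tau\langle Z^\top w-\Gamma\mathbf 1,q\rangle-\Gamma\langle m-\mathbf 1,\nu\rangle\le0.$$
With (4), this gives
$$\sum_j(w_j-\bar w_j)(\theta_j-\tau\eta_j)\le CR_0\Delta.\tag{8}$$

**Bounding the terms.** Since $h'\ge2$, the terms of (8) with $j\in F$ sum to at least $2a\|Z_F(\nu-\tau q)\|^2\ge\Delta^2/2$.

A term with $j\in S$ is negative only if $\theta_j$ lies between $\tau\eta_j$ and $\theta_j^*$. In that case $|\theta_j-\tau\eta_j|\le L$ and $|\delta_j|\le|\bar w_j|+C$. Since $\|\bar w_S\|_1+Cs\le C\sqrt s\,T$, we obtain
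$$\Delta^2\le CR\Delta+CR\min\{\|\delta\|,T\}.\tag{9}$$

**Putting things together.** Bounding the minimum in (9) by $T$ gives $\Delta\le C\sqrt{RT}$. As $R/T$ is small, Lemma 8 applies and gives $\|\delta\|\le C(\Delta+R)$. Using this in (9) gives $\Delta\le CR$. Lemma 8 then gives $\|w-\Gamma\beta\|\le CR$, and (7) completes the proof. $\blacksquare$

## E Proof of Theorem 5

We compare the flow with the reference path through a Bregman divergence. This extends the comparison with a max-margin ray used for linear models by Soudry et al. (2018) and Moroshko et al. (2020).

### E.1 Path parametrization

Parametrize the trajectory of Lemma 3 by $\tau=\|\nu\|_1\in[0,\tau_\infty)$, and let primes denote derivatives in $\tau$. Then $\nu'=p$, where
$$p_n=\frac{\exp(-\langle z_n,w\rangle)}{N\mathcal L}$$
is a probability vector. With $\tilde\gamma=\log(1/\mathcal L)$ we have $\langle z_n,w\rangle=\tilde\gamma-\log(Np_n)$. So every margin is at least $\tilde\gamma-\log N$, and the $p$-average of the margins is at most $\tilde\gamma$.

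From now on we multiply the predictor by $a/\alpha^D$, so that $w=a\,h(\theta)$ with $\theta=Z\nu$. Put
$$\gamma=\frac{a\tilde\gamma}{\alpha^D},\qquad\vartheta=\frac{a\log N}{\alpha^D}=\Gamma\,\frac{\log N}{\log(1/\epsilon)},\qquad\ell=\gamma-\vartheta.$$
Then
$$Z^\top w\ge\ell\mathbf 1,\qquad\langle p,Z^\top w\rangle\le\ell+\vartheta.\tag{10}$$

The function $\gamma$ is continuous and increases from $0$ to $\infty$ on $[0,\tau_\infty)$. The loss equals $\epsilon$ when $\gamma=\Gamma$. At that point $\ell>0$, because $\epsilon<1/N$, so all examples are classified correctly.

Define $\Delta,G,g,J,\delta$ at each time $\tau\le T$ as in Lemma 8. For a number $K\ge1$ chosen below, put
$$R_1^2=Ks+aT^2+\vartheta T,\qquad R(\tau)^2=R_1^2+\sup_{\sigma\le\tau}\Delta(\sigma)^2+\int_0^\tau G\,d\sigma.$$
The function $R$ is continuous and non-decreasing, and $R_0\le2R_1$.

Until Section E.5 we consider only times $\tau\le T$ with $\tau<\tau_\infty$ and $R(\tau)\le c_0T/3$. Lemma 8 applies at these times, with $\rho\le3R$. The constants in Sections E.2–E.4 do not depend on $K$.

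### E.2 Pointwise control of the predictor

We claim that
$$|g|+\|\delta\|+\|w-\varphi\beta\|\le CR(\tau),\qquad\|\delta\|_1\le CR(\tau)^2.\tag{11}$$
By Lemma 8, it suffices to show $g(\tau)\le CR$, where $R=R(\tau)$.

Since $\ell$ is non-decreasing and $\varphi'\le C$, we have $g(\tau)\le g(\sigma)+C(\tau-\sigma)$ for $\sigma\le\tau$. If $\tau\le R$, take $\sigma=0$ and use $g(0)=\vartheta\le R^2/T\le R$. Otherwise, average over $\sigma\in[\tau-R,\tau]$ and use $g(\sigma)\le2G(\sigma)+CR$:
$$g(\tau)\le\frac2R\int_0^\tau G\,d\sigma+CR\le CR.$$

### E.3 The energy inequality

Let $H'=h$, and define
$$B(t,t_0)=a\big[H(t)-H(t_0)-h(t_0)(t-t_0)\big]\ge a(t-t_0)^2,$$
$$E=\sum_{j\in F}B(\theta_j,\tau\eta_j)+\sum_{j\in S}B(\theta_j,\theta_j^*).$$
Then $E(0)=0$, and $E\ge\Delta^2/4$ by Lemma 7(i). Differentiating gives
$$E'=\langle w-\bar w,\ \theta'-\eta\rangle+A+U,$$
where
$$A=\sum_{j\in S}\eta_j\delta_j+\sum_{j\in F}\eta_j\big[w_j-\bar w_j-a\,h'(\tau\eta_j)(\theta_j-\tau\eta_j)\big],\qquad U=\varphi'\sum_{j\in S}\beta_j(\theta_j^*-\theta_j).$$

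**The inner product.** We have $\theta'-\eta=Z(p-q)$. By (10), $\langle Z^\top w,p-q\rangle\le\vartheta-G$. By (1), $\langle m,p-q\rangle\ge0$. So (4) gives
$$\langle w-\bar w,\ \theta'-\eta\rangle\le\vartheta-G-\langle r,p-q\rangle.$$
Since $p-q=(\nu-\tau q)'$, integration by parts and Lemma 7(iv) give
$$\Big|\int_0^\tau\langle r,p-q\rangle\,d\sigma\Big|\le CR_0R(\tau).$$

**The term $A$.** For $j\notin J$, Taylor's theorem bounds the bracket in $A$ by $Ca(\theta_j-\tau\eta_j)^2$. These bounds sum to at most $Ca\|Z\|^2\Delta^2/N\le C\Delta^2$.

For $j\in J\setminus S$, the bracket is at most $C|\delta_j|$ in absolute value, because $2a|\theta_j-\tau\eta_j|\le|\delta_j|$. Since $\|\eta\|_\infty\le1/(4T)$, (11) gives $|A|\le CR^2/T$.

Integrating, we conclude that
$$\frac{\Delta(\tau)^2}4+\int_0^\tau G\,d\sigma\le CR_1R(\tau)+\frac CT\int_0^\tau R^2\,d\sigma+\int_0^\tau U\,d\sigma.\tag{12}$$

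### E.4 The relevant coordinates

**The case $D\ge3$.** Since $|\theta_j^*|<1$,
$$U\le C\sum_{j:\beta_j\ne0}U_j,\qquad\text{where}\quad U_j=|\beta_j|-\beta_j\theta_j\in[0,2|\beta_j|].$$
We divide the pairs $(j,\sigma)$ with $0<\sigma\le\tau$ into three groups.

*Group 1: $|\delta_j|\le\varphi|\beta_j|/2$.* Here $w_j$ has the sign of $\beta_j$, and $|w_j|\ge c\sigma|\beta_j|$. By (2),
$$U_j\le C|\beta_j|\Big(\frac a{\sigma|\beta_j|}\Big)^{1/3}.$$
The integral of this bound over $[0,T]$ is at most $C(aT^2\beta_j^2)^{1/3}\le C(1+aT^2\beta_j^2)$. So the group contributes at most $C(s+aT^2)$.

*Group 2: other pairs with $\sigma\le\max\{\sqrt s,\ K/|\beta_j|\}$.* These contribute at most $2\sqrt s\|\beta\|_1+2Ks\le CKs$.

*Group 3: all remaining pairs.* Here $|\delta_j|\ge c\sigma|\beta_j|$, $\sigma>\sqrt s$ and $\sigma|\beta_j|>K$. In particular $|\beta_j|>1/T\ge\sqrt{\log d/N}$, so $|\beta_j|\ge b$. Therefore
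$$U_j\le2|\beta_j|\le\frac{C\delta_j^2}{\sigma^2|\beta_j|}\le\frac{C\delta_j^2}{\sigma\max\{K,\sigma b\}}.$$
By (11), the group contributes at most
$$CR(\tau)^2\int_{\sqrt s}^\infty\frac{d\sigma}{\sigma\max\{K,\sigma b\}}\le CR(\tau)^2\,\frac{\lambda+\log K}K.$$

Adding the three groups,
$$\int_0^\tau U\,d\sigma\le CR_1^2+C\,\frac{\lambda+\log K}K\,R(\tau)^2.\tag{13}$$

**The case $D=2$.** The function $f(t)=h^{-1}(t/a)$ is odd, increasing, and concave on $[0,\infty)$. For $t_0>0$ and any $t$,
$$f(t_0)-f(t)\le2f(t_0)\frac{|t-t_0|}{t_0}.$$
This is trivial for $t\ge t_0$. For $0\le t<t_0$ it follows from $f(t)\ge tf(t_0)/t_0$. For $t<0$ the left side is at most $2f(t_0+|t|)$, and $f(x)/x$ is decreasing for $x>0$.

Applying this with $t_0=|\bar w_j|$ gives $\beta_j(\theta_j^*-\theta_j)\le2L|\delta_j|/\varphi$. By (11), $U(\sigma)\le CL\sqrt s\,R(\tau)/\sigma$.

We use this bound for $\sigma\ge1/d$. For $\sigma\le1/d$ we have $|\theta_j|\le\sigma\|Z\|\le C$ and $|\theta_j^*|\le C\sigma/a\le C$, so $U\le C\sqrt s$. Altogether,
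$$\int_0^\tau U\,d\sigma\le C\sqrt s\,(\log d)^2R(\tau).\tag{14}$$

### E.5 Putting things together

For $D\ge3$ take $K=C_2\lambda$, with $C_2$ large enough that the coefficient of $R(\tau)^2$ in (13) is at most $1/20$. For $D=2$ take $K=\log^4d$, so that (14) is at most $CR_1R(\tau)$. In both cases $R_1/T$ is at most a constant times the bound claimed in the theorem, so we may assume it is small.

Substitute (13) or (14) in (12). The resulting right side is non-decreasing in $\tau$, so five times it bounds $\sup_{\sigma\le\tau}\Delta^2+\int_0^\tau G$. Thus
$$R(\tau)^2\le CR_1R(\tau)+\frac14R(\tau)^2+\frac CT\int_0^\tau R^2\,d\sigma.$$
Young's inequality and then Grönwall's inequality give $R(\tau)\le CR_1$.

Since $CR_1<c_0T/3$ and $R$ is continuous, $R$ never reaches $c_0T/3$. So the bound holds on all of $[0,T]\cap[0,\tau_\infty)$. By (11) and $\vartheta\le R_1$, on this interval
$$|\gamma-\varphi|+\|w-\varphi\beta\|\le CR_1 .$$

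In particular $\gamma$ is bounded there, which forces $\tau_\infty>T$. Also $\gamma(T)\ge2\Gamma-CR_1\ge\Gamma$, so the loss reaches $\epsilon$ at some $\tau\le T$. At that time $|\varphi-\Gamma|\le CR_1$, and hence $\|w-\Gamma\beta\|\le CR_1$. Now (7) completes the proof. $\blacksquare$

## F Proof of Theorem 6

For (a)–(c) we work on the event of Lemma 7(i).

**(a)** Let $X=\langle z,w^*\rangle$, with negative part $X_-$. From $\mathbb E[\pi X]=0$ and $\mathbb E[\pi|X|]\ge\kappa$ we get $\mathbb E[\pi X_-]\ge\kappa/2$, so $\mathbb EX_-^2\ge c$. By Chebyshev's inequality, $\sum_n\langle z_n,w^*\rangle_-^2\ge cN$ with probability at least $1-C/N$.

Let $w$ be a unit vector with support $J$ and $Z^\top w\ge0$. Then $\langle z_n,w^*\rangle_-\le|\langle z_n,w-w^*\rangle|$ for every $n$. Hence
$$cN\le\big(\|Z_J\|^2+\|Z_S\|^2\big)\operatorname{err}(w)^2\le C\big(N+k\log(ed/k)\big)\operatorname{err}(w)^2.$$

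**(b)** If $w=Zv$, then $|\langle w,w^*\rangle|\le\|Z_S\|\|v\|\le C\sqrt N\|v\|$, while $\|w\|\ge\frac12\sqrt d\,\|v\|$.

**(c)** The vector $\nu(t)$ is coordinate-wise increasing. It is bounded, because $\|Z_F\nu\|_\infty<1$ and $Z_F$ is injective. So it converges to some $\nu_\infty$.

Since $\mathcal L\to0$, we have $\|w(t)\|\to\infty$, while coordinates with $|(Z\nu_\infty)_j|<1$ stay bounded. Every limiting direction therefore has non-negative margins and is supported on $\{j:|(Z\nu_\infty)_j|=1\}$.

Almost surely, no $N+1$ rows $\xi_j$ of $Z_F$ satisfy $\langle\xi_j,\nu\rangle=\pm1$ for a common $\nu$. Indeed, for each choice of rows and signs, the first $N$ rows almost surely determine $\nu$. The last row then lies on the required hyperplane with probability zero. So the support has size at most $N+s\le2N$, and (a) applies.

**(d)** By the sparse Varshamov–Gilbert bound, there are $(s-1)$-sparse unit vectors $v_1,\dots,v_M$, supported on $\{2,\dots,d\}$, with pairwise distances at least $1/2$ and $\log M\ge cs\log(d/s)$. Put
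$$w_k=\sqrt{1-t^2}\,e_1+t\,v_k,\qquad t^2=c's\log(d/s)/N\le1.$$

The Kullback–Leibler divergence between Bernoulli laws with logits $l$ and $l'$ is at most $(l-l')^2/8$. So the divergence between the laws of the sample under $w_k$ and $w_{k'}$ is at most $Nt^2/2$. For small $c'$, Fano's inequality shows that every test misidentifies some $k$ with probability at least $1/2$. An estimate with error below $t/4$ identifies $k$, which proves the claim. $\blacksquare$
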